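# Identifying Latent Hierarchies under Arbitrary Regrouping of Model Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Component Analysis (HCA) orders latent capabilities by comparing families of language models, but the analyst chooses the families. We ask whether one population can be divided in two ways that both fit exactly and yet give different hierarchies. We prove that it cannot, provided that scores are bounded and one of the two divisions has no two families with identical transfer weights. The other division must then subdivide it. The sources may have arbitrary densities, the families may overlap, and their number is unknown. Under these conditions, pooled data identify everything that labelled data would. Neither condition can be dropped. With tied weights, we construct a bounded population in which each of the $d!$ orderings of $d$ capabilities is identified by some grouping. We also bound the number of hierarchies that ties can create, sharply for $d=2$. An unbounded population can have a continuum of hierarchies.

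## 1 Introduction

Causal representation learning (CRL) recovers latent variables and their causal order by comparing several domains. Jin et al. (2025) brought this idea to the evaluation of language models. Their method, HCA, divides a leaderboard into families, runs independent component analysis (ICA) in each, and seeks one ordering of latent capabilities that fits them all. Its identifiability guarantee takes the families as given.

On a leaderboard, however, the families are a modelling decision. Jin et al. infer base models from metadata, and they also examine groupings by architecture, upload time and pretraining compute. In this paper, we study *regrouping*: keeping the population fixed while changing its division into families. If two exact fits could disagree on whether instruction following precedes mathematics, the reported direction would depend on the analyst.

There are two obstacles to ruling this out. First, a new family may draw from every old one, and mixing destroys the independence on which ICA relies. Second, families with a common hierarchy share their first source direction and their last mixing direction. As we will see, shared directions permit exact cancellations between different mixtures.

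Existing results leave the matter open for two reasons:

- (i) guarantees for general linear non-Gaussian domains use the domain labels (Jin & Syrgkanis, 2024; Chen et al., 2025);
- (ii) standard guarantees without labels use Gaussian components or coordinates fixed in advance (Allman et al., 2009; Kivva et al., 2022). For nonparametric mixtures of ICA models, Zhu & Hunter (2019) pose identifiability as an open question.

We address two questions:

- (i) when is the hierarchy determined by the pooled population alone, and
- (ii) when it is not, how many hierarchies can regrouping produce?

Theorem 1 answers the first for bounded scores. It suffices that some exact grouping has pairwise different weight matrices. Theorems 2 and 3 address the second.

### 1.1 Notation

In the exact model of Jin et al. (2025), family $k\in[K]$ satisfies

$$z=A_kz+\Omega_k^{1/2}\epsilon,\qquad x=Gz. \tag{1}$$

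The weight matrix $A_k$ is strictly lower triangular, $\Omega_k$ is positive diagonal, and $G$ is shared and has full column rank. The $d$ sources $\epsilon_i$ are independent. Their laws, including their means, may depend on $k$. We assume that they have densities and bounded supports. The second assumption is automatic when the scores $x$ are accuracies.

The support of the population spans the column space of $G$. We restrict to that space, so that $x\in\mathbb R^d$, and write $H=G^{-1}$. Identities between densities hold almost everywhere, and "support" means essential support.

## 2 From fixed families to a choice of grouping

We first describe (1) without choosing latent coordinates.

**Definition 1.** A *frame* is a set of $d$ linearly independent lines $\mathbb Ra_1,\dots,\mathbb Ra_d$. A *product* with this frame is a nonzero function
$$f(x)=\prod_{i=1}^d g_i(m_i(x)),$$
where $m_1,\dots,m_d$ is the dual basis and each $g_i$ is integrable with compact support. The convex hull of its support is a parallelepiped. The vertices belong to the support and are called the *corners* of $f$.

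**Definition 2.** A *flag* is a chain of subspaces $0=Y_0\subset Y_1\subset\dots\subset Y_d$ with $\dim Y_s=s$. A frame is *adapted* to a flag if each $Y_s$ is spanned by lines of the frame. An *exact grouping* of a density $p$ is a finite decomposition $p=\sum_kf_k$ into nonnegative products whose frames are adapted to a common flag. Any such flag is a *hierarchy* of the grouping, and of $p$. Two families are *tied* if they have the same frame.

Here $f_k$ is the density of family $k$ multiplied by its population share. Its frame is given by the columns of $G(I-A_k)^{-1}$, and the common flag is $Y_s=\{x:z_1=\dots=z_{d-s}=0\}$. Conversely, every exact grouping has the form (1). Knowing the flag amounts to knowing $H$ up to a lower-triangular left factor, which is the target of HCA. Families $k$ and $l$ are tied exactly when $A_k=A_l$.

The hierarchy can depend on the grouping. Let $\eta(x,y)=\max(|x|,|y|,|x-y|)$ where this maximum is below $1$, and let $\eta=0$ elsewhere. Put $Q=(0,1)^2\cup(-1,0)^2$. Then

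$$\begin{aligned}\eta(x,y)&=|y|\,\mathbf 1_Q(x,y)+|x-y|\,\mathbf 1_Q(x,x-y)\\&=|x|\,\mathbf 1_Q(y,x)+|y-x|\,\mathbf 1_Q(y,y-x).\end{aligned} \tag{2}$$

To verify this, check the cases $x>y>0$, $y>x>0$ and $x>0>y$, and use the symmetry $(x,y)\mapsto(-x,-y)$.

Each line of (2) divides the density $\eta/2$ into four families of equal size, each with one uniform and one triangular source. In the first line, $x$ causes $y$, with weight $0$ in two families and weight $1$ in the other two. In the second line, $y$ causes $x$ with the same weights.

> **FINDING 1: REGROUPING CAN REVERSE A HIERARCHY**
>
> One bounded population can have two exact non-Gaussian fits with opposite causal directions.

## 3 Rigidity of exact groupings

Both groupings in (2) contain ties. Our main result shows that every bounded example must.

### 3.1 Main guarantee

**Theorem 1.** *Let $p=\sum_{k=1}^Kf_k$ be an exact grouping without ties, and let $p=\sum_{l=1}^{K'}f'_l$ be any exact grouping. Then $[K']$ has a partition $I_1,\dots,I_K$ such that*
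$$f_k=\sum_{l\in I_k}f'_l,$$
*and every $f'_l$ with $l\in I_k$ has the frame of $f_k$. In particular, the two groupings have the same hierarchies.*

The theorem holds for all $d$, $K$ and $K'$. It requires no smoothness, separation or general position. A family may lie entirely inside the support of another.

**Corollary 1.** *An exact grouping without ties is the unique exact grouping of $p$ with the fewest families. Thus $p$ determines the number of families, their shares, their distributions and their frames. If, for each $i<d$, the weight $(A_k)_{i+1,i}$ is not the same in all families, then $p$ also determines $H$ up to a lower-triangular left factor.*

Theorem 1 of Jin et al. (2025) reaches the last conclusion from $K\ge d$ labelled families under a rank condition. For bounded scores, Corollary 1 needs no labels and allows $K=2$.

### 3.2 Proof description

The proof, given in Appendix B, has three steps.

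1. **Locate a disagreement.** If the groupings disagree, we reduce to the case where all new frames contain a direction $b$ that some old frames lack. We project those old families along $b$ and take an extreme point. Near the corresponding line, their mass lies in finitely many cones.
2. **Derive a differential equation.** Along nearby parallel lines, the remaining terms must cancel outside arbitrarily short intervals. This forces their factors in direction $b$ to solve a constant-coefficient differential equation between the tips of the cones.
3. **Move the cones to one tip.** Compact support lets us combine the cones at a single point, where they must cancel. Different frames with a common hierarchy cannot cancel there, so some old frame occurs twice.

> **FINDING 2: DISTINCT WEIGHTS MAKE THE HIERARCHY INTRINSIC**
>
> For bounded scores and families with distinct weights, an exact regrouping can only split families.

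## 4 Ambiguity beyond the rigid case

Proofs for this section are in Appendix C.

### 4.1 Counting hierarchies under ties

Even with ties, a new hierarchy must be a reordering of the sources of one old family.

**Theorem 2.** *Suppose $p$ has an exact grouping with $K_0$ distinct frames. For every hierarchy of $p$, at least one of these frames is adapted to it. Hence $p$ has at most $1+K_0(d!-1)$ hierarchies.*

### 4.2 Populations with many hierarchies

**Theorem 3.**

*(a) For $d=2$, the bound in Theorem 2 is attained for every $K_0\ge1$.*

*(b) For every $d\ge2$, there is a compactly supported density of $(z_1,\dots,z_d)$ for which each of the $d!$ orderings of the coordinates is the unique hierarchy of some exact grouping. Each grouping has $2d(d-1)$ families and weights in $\{0,1\}$. In each family, the sources are non-Gaussian with different laws. For the factor in position $i$, the corresponding rows of the matrices $I-A_k$ span a space of dimension $i$.*

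The last two properties are the assumptions of the identifiability theorem for HCA. That theorem therefore applies to all $d!$ groupings and identifies a different ordering in each.

> **FINDING 3: TIES CREATE A FINITE AMBIGUITY**
>
> A bounded population has finitely many hierarchies, but they can include every ordering of the same capabilities.

### 4.3 Necessity of the remaining conditions

**Bounded scores.** Take $p=e^{-x_1-x_2}$ on the positive quadrant, and put $z_1=x_1-cx_2$ for any $c>0$. Then
$$p=e^{-z_1}e^{-(1+c)x_2}\,\mathbf 1\{z_1>0,\,x_2>0\}+e^{z_1/c}e^{-(1+1/c)x_1}\,\mathbf 1\{z_1<0,\,x_1>0\}.$$
These are two untied non-Gaussian families with root $z_1$. Each $c$ gives a different hierarchy, so a one-sided bound on the scores is not enough.

**Finitely many families.** Up to a null set, an open square is a countable disjoint union of dyadic parallelograms in any frame. With countably many families, its uniform density would have every hierarchy.

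**A shared hierarchy.** A regular hexagon has two tilings by three rhombi. They give two different untied ICA mixtures for the uniform density. Theorem 1 therefore fails for unrestricted ICA mixtures.

### 4.4 Stability for inexact fits

Jin et al. (2025) also allow inexact fits. If family $l$ has independent sources $M_lx$, such a fit is a factorization $U_lM_l=B_lH$, where $B_l$ is invertible and lower triangular and $U_l$ has unit rows. Its maximum inexactness coefficient (MIC) is $\max_l\frac1d\sum_{i\ne j}(U_l)_{ij}^2$.

**Corollary 2.** *Let $p$ have an exact grouping without ties whose hierarchy $\mathcal Y$ is unique. Fix $K'$ and $\Lambda$. Let $p_n\to p$ weakly, where each $p_n$ is a mixture of at most $K'$ ICA families with $\|M_l\|,\|M_l^{-1}\|\le\Lambda$, and with source densities bounded by $\Lambda$ and supported in $[-\Lambda,\Lambda]$. For any fits of these families with MIC tending to zero, the fitted flags converge to $\mathcal Y$.*

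## 5 Scope, limitations, and conclusion

Under the exact HCA model, bounded scores and distinct weights make the hierarchy a property of the population. Without either condition, it can depend on the grouping.

**For leaderboard analysis.** Suppose the base-model families fit exactly and have distinct weights. Any other exact grouping of the same population then has the same frames and hierarchies. A disagreement between two population-level fits refutes one of these premises.

**For the choice of domains.** Families with equal weights add no new frame to a labelled analysis. They are nevertheless the only way a bounded population can support conflicting exact fits.

**Limits.** These are population results for a linear model. We give no algorithm or sample-size bound, and Corollary 2 has no rate. Theorem 2 is shown to be sharp only for $d=2$. We do not test whether the model holds on any particular leaderboard.

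## References

- E. Allman, C. Matias, and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.
- J. M. Almira and E. V. Shulman. On certain generalizations of the Levi-Civita and Wilson functional equations. arXiv:1612.03756, 2016.
- P. Anselone and J. Korevaar. Translation invariant subspaces of finite dimension. *Proceedings of the AMS*, 1964.
- H. Chen, L. Liu, and Y. G. Wang. Linear causal representation learning by topological ordering, pruning, and disentanglement. arXiv:2509.22553, 2025.
- R. Gardner and P. McMullen. On Hammer's X-ray problem. *Journal of the London Mathematical Society*, 1980.
- P. Hall and X.-H. Zhou. Nonparametric estimation of component distributions in a multivariate mixture. *Annals of Statistics*, 2003.
- D. Hunter and D. Young. Semiparametric mixtures of regressions. *Journal of Nonparametric Statistics*, 2012.
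- J. Jin and V. Syrgkanis. Learning linear causal representations from general environments: Identifiability and intrinsic ambiguity. *NeurIPS*, 2024.
- J. Jin, V. Syrgkanis, S. Kakade, and H. Zhang. Discovering hierarchical latent capabilities of language models via causal representation learning. Preprint, 2025.
- B. Kivva, G. Rajendran, P. Ravikumar, and B. Aragam. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022.
- A. Kumar, K. Shiragur, and C. Uhler. Learning mixtures of unknown causal interventions. *NeurIPS*, 2024.
- S. Shimizu and A. Hyvärinen. Discovery of linear non-Gaussian acyclic models in the presence of latent classes. *ICONIP*, 2007.
- L. Solomon. The Steinberg character of a finite group with BN-pair. In *Theory of Finite Groups*, 1969.
- Y. Wang and M. Jordan. Desiderata for representation learning: A causal perspective. arXiv:2109.03795, 2021.
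- X. Zhu and D. Hunter. Clustering via finite nonparametric ICA mixture models. *Advances in Data Analysis and Classification*, 2019.

## A Related Work

**CRL with known domains.** Jin & Syrgkanis (2024) and Chen et al. (2025) identify linear latent models from at least $d$ labelled environments. They also recover the sparse graph, which we do not study. Theorem 1 supplies the family distributions that their results take as input. The use of supports to identify representations appears in Wang & Jordan (2021).

**Mixtures without labels.** Kivva et al. (2022) and Kumar et al. (2024) work with Gaussian components. Hall & Zhou (2003) and Allman et al. (2009) allow nonparametric components in one known frame. Shimizu & Hyvärinen (2007) and Zhu & Hunter (2019) propose estimators with class-specific mixing matrices. Corollary 1 settles the identifiability question of Zhu and Hunter within the class of bounded, untied mixtures with a shared hierarchy.

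**Ideas used in the proofs.** Lemma 1 is a compact-support form of the separation of slopes in regression mixtures (Hunter & Young, 2012). Lemmas 2 and 3 are analytic analogues of the Solomon–Tits theorem, by which frames adapted to one flag give a basis of the Steinberg module (Solomon, 1969). Lemma 4 follows the Levi-Civita principle that relations among translates force differential equations (Anselone & Korevaar, 1964; Almira & Shulman, 2016). The two rhombus tilings are classical, as is the role of regular polygons in tomographic non-uniqueness (Gardner & McMullen, 1980). We prove all the versions we need.

## B Details of the Rigidity Guarantee

In the lemmas below, functions and polynomials may be complex valued.

### B.1 Products with a common hierarchy

Let $Y$ be a subspace of the ambient space $X$. Fix a complement and write $x=(u,y)$, with $y\in Y$ and $u$ identified with a point of $X/Y$. If $Y$ is spanned by lines of a frame, the other lines span the graph $\{y=Cu\}$ of a linear map $C$. Every product with that frame then splits as

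$$f(u,y)=\phi(u)\,h(y-Cu), \tag{3}$$

where $\phi$ and $h$ are products on $X/Y$ and $Y$. When $Y=0$, we take $h=1$.

The frame of $f$ determines, and is determined by, $C$ and the frames of $\phi$ and $h$. If it is adapted to a flag $(Y_s)$, then the frames of $\phi$ and $h$ are adapted to the flags formed by the spaces $(Y_s+Y)/Y$ and $Y_s\cap Y$, respectively.

**Lemma 1.** *If a finite sum $\sum_j\phi_j(u)h_j(y-C_ju)$ of terms (3) vanishes, then $\sum_{j:C_j=C}\phi_j(u)h_j(y)=0$ for each $C$.*

*Proof.* Choose a linear form $\theta$ on $Y$ such that distinct maps $C$ in the sum give distinct forms $\theta\circ C$. Let $V$ be the span of the $h_j$. For nonzero $v\in V$, let $e(v)$ be the maximum of $\theta$ on its support. Functions with different maxima are linearly independent, so $e$ takes finitely many values.

Put $v_{C,u}=\sum_{j:C_j=C}\phi_j(u)h_j\in V$. For almost every $u$, the functions $v_{C,u}(\cdot-Cu)$ sum to zero. The nonzero ones have maxima $e(v_{C,u})+\theta(Cu)$, which are distinct when $u$ avoids finitely many affine hyperplanes. Hence every $v_{C,u}$ is zero for almost every $u$. ∎

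**Lemma 2.** *If finitely many products have frames adapted to one flag and sum to zero, then the products with each given frame sum to zero.*

*Proof.* We induct on the dimension. In dimension one there is only one frame. Otherwise, split along $Y_1$. By Lemma 1 we may assume that all terms have the same $C$, so distinct frames have distinct quotient frames. Expand the factors $h$ in a basis of their span. The coefficient of each basis function is a vanishing sum of products on $X/Y_1$, and the induction hypothesis applies to it. ∎

### B.2 Two local lemmas

For distributions defined near the origin, write $f\sim g$ if $f-g$ vanishes on a neighbourhood of the origin with finitely many linear hyperplanes removed. In dimension one, only the origin is removed. Differentiation preserves this relation.

Let $\theta$ be a linear form that is nonzero on each line of a frame $\mathcal F$, and orient the spanning vectors so that $\theta(a_i)>0$. Let $\mathcal D(\mathcal F,\theta)$ be the span of the tensor products $\prod_ig_i(m_i(x))$, where each $g_i$ is a distribution supported in $[0,\infty)$. This space is closed under constant-coefficient differential operators.

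**Lemma 3.** *Let $\mathcal F_1,\dots,\mathcal F_n$ be distinct frames adapted to one flag, and let $f_j\in\mathcal D(\mathcal F_j,\theta)$. If $\sum_jf_j\sim0$, then $f_j\sim0$ for every $j$.*

*Proof.* We induct on the dimension, dimension one being trivial. Split along $Y_1$, with the scalar coordinate $y$ oriented by $\theta$. Among the factors in this direction, choose a basis $g_1,\dots,g_R$ of their span modulo $\sim$. Then
$$f_j\sim\sum_r\phi_{j,r}(u)\,g_r(y-C_ju).$$
Put $\Phi_{C,r}=\sum_{j:C_j=C}\phi_{j,r}$. The sum $\sum_{C,r}\Phi_{C,r}(u)g_r(y-Cu)$ vanishes near the origin, outside a finite union $\mathcal N$ of linear hyperplanes.

Take a small $u_0$ such that the numbers $Cu_0$ are distinct and the line $\{u_0\}\times\mathbb R$ is not contained in $\mathcal N$. This excludes finitely many linear hyperplanes. We claim that every $\Phi_{C,r}$ vanishes near $u_0$.

Otherwise, among the $C$ for which this fails, take the one with the smallest $Cu_0$. For small $\delta>0$, the segment $\{u_0\}\times(Cu_0,Cu_0+\delta)$ avoids $\mathcal N$. It also avoids the support of each term with $C'\ne C$. Indeed, if $C'u_0<Cu_0$ that term vanishes for $u$ near $u_0$, and otherwise it is supported in $\{y\ge C'u\}$.

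The $g_r$ vanish on the negative axis and are independent modulo $\sim$, so they are linearly independent on $(0,\delta)$. Choose dual test functions $\psi_r$ on that interval. Testing the sum against $\chi(u)\psi_r(y-Cu)$, with $\chi$ supported close to $u_0$, gives $\langle\Phi_{C,r},\chi\rangle=0$ for every $r$. This contradiction proves the claim.

Thus $\Phi_{C,r}\sim0$. For fixed $C$, the quotient frames are distinct, adapted to one flag, and oriented by the form $u\mapsto\theta(u,Cu)$. By induction every $\phi_{j,r}\sim0$, and so $f_j\sim0$. ∎

**Lemma 4.** *Let $V$ be a finite-dimensional space of integrable functions on $\mathbb R$, let $W\subset\mathbb R$ be finite, and fix $n$. There are $\varepsilon>0$ and a nonzero polynomial $L$ with the following property. Suppose that $v_1,\dots,v_n\in V$, that $s_1,\dots,s_n\in(-\varepsilon,\varepsilon)$ are distinct, and that $\sum_jv_j(\cdot-s_j)$ vanishes outside the $\varepsilon$-neighbourhood of $W$. Then each $L(\partial)v_j$ is supported in $W$.*

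*Proof.* Restricted to $\mathbb R\setminus W$, the space $V$ generates a finitely generated module $\mathcal M$ of distributions over the principal ideal domain $\mathbb C[\partial]$. Choose $L\ne0$ that annihilates its torsion submodule. Then $L(\partial)\mathcal M$ is torsion-free, hence free. Let $\gamma_1,\dots,\gamma_R$ be a basis. For $v\in V$, write
$$L(\partial)v=\sum_iq_{v,i}(\partial)\gamma_i\quad\text{on }\mathbb R\setminus W.$$
Since $V$ is finite-dimensional, all $q_{v,i}$ have degree less than some $D$.

Suppose the property fails for a sequence $\varepsilon\to0$. Fix $\psi\in C_c^\infty(\mathbb R\setminus W)$ and put $\Gamma_i(s)=\langle\gamma_i,\psi(\cdot+s)\rangle$, which is smooth near $0$. Apply $L(\partial)$ to the sum of translates and test against $\psi$. For small $\varepsilon$, this gives

$$\sum_{i,j}\big(q_{v_j,i}(-\partial)\Gamma_i\big)(s_j)=0. \tag{4}$$

The polynomials in (4) do not depend on $\psi$, and they are not all zero.

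List each $s_j$ exactly $D$ times as $t_0,\dots,t_{nD-1}$. By Hermite interpolation, the derivatives of order less than $D$ at the $s_j$ are linearly independent functionals. The divided differences $\Gamma[t_0,\dots,t_e]$, $0\le e<nD$, form another basis of their span. So (4) can be written as
$$\sum_{i,e}c_{i,e}\,\Gamma_i[t_0,\dots,t_e]=0,$$
where $c$ is a unit vector that does not depend on $\psi$.

Pass to a subsequence on which $c$ converges to a unit vector $c^*$. The divided differences converge to $\Gamma_i^{(e)}(0)/e!$. Since $\psi$ was arbitrary, $\sum_{i,e}c^*_{i,e}(-\partial)^e\gamma_i/e!=0$. This contradicts the choice of the $\gamma_i$ as a basis. ∎

### B.3 Extreme corners require ties

Fix $b\ne0$ and products $\phi_1,\dots,\phi_n$ whose frames do not contain $\mathbb Rb$. Call a linear form $\theta$ *admissible* if:

- $\theta(b)=0$;
- $\theta$ is nonzero on every line of these frames;
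- any two corners of these products with the same value of $\theta$ differ by a multiple of $b$.

Admissible forms exist, since $\theta$ need only be nonzero on finitely many vectors outside $\mathbb Rb$.

**Lemma 5.** *Suppose the frames of $\phi_1,\dots,\phi_n$ are adapted to one flag, and $\theta$ is admissible. Suppose the minimum of $\theta$ over all their supports is attained on the support of $\phi_1$, and no other $\phi_k$ has the frame of $\phi_1$. Then $\sum_k\phi_k$ is not a finite, possibly empty, sum of products whose frames contain $\mathbb Rb$.*

*Proof.* Suppose it is. Use coordinates $(u,t)$ with $b=(0,1)$ and with the origin at the corner of $\phi_1$ that minimizes $\theta$. Then $\theta$ depends only on $u$.

Let $I$ be the set of $k$ for which the minimum of $\theta$ on the support of $\phi_k$ is $0$. For $k\in I$, admissibility places the minimizing corner at a point $(0,t_k)$. Put
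$$W=\{t_k:k\in I\},\qquad\tilde\phi_k(u,t)=\phi_k(u,t+t_k),\qquad\Phi_w=\sum_{k\in I:\,t_k=w}\tilde\phi_k.$$
Each $\tilde\phi_k$ lies in the space $\mathcal D(\cdot,\theta)$ of its frame. Its support is in a cone generated by vectors with $\theta>0$, and hence in $\{|t|\le\kappa\|u\|\}$ for some $\kappa$. The $\phi_k$ with $k\notin I$ vanish on a thin tube $\{\|u\|<\rho\}$.

*The differential equation.* By (3), we can write
$$\sum_k\phi_k=\sum_{C,r}h_{C,r}(u)\,v_r(t-Cu),$$
where the $v_r$ form a basis of a finite-dimensional space $V$ of compactly supported integrable functions. Take $L$ from Lemma 4, applied to $V$, $W$ and the number of forms $C$. Choose the basis so that $v_1,\dots,v_R$ span the subspace of those $v$ for which $L(\partial)v$ is supported in $W$.

For almost every small $u$, the shifts $Cu$ are small and distinct, and the left side is supported within $\kappa\|u\|$ of $W$. Lemma 4 gives $h_{C,r}(u)=0$ for $r>R$. After shrinking the tube, only $r\le R$ occurs. For these indices there are polynomials $q_{r,w}$ with

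$$L(\partial)v_r=\sum_{w\in W}q_{r,w}(\partial)\delta_w. \tag{5}$$

Apply $L(\partial_t)$ to the identity above. On a sufficiently thin tube, the contributions near different $w$ have disjoint supports. We may separate them and translate each to $t=0$, obtaining

$$L(\partial_t)\Phi_w=\sum_{C,r}h_{C,r}(u)\,\big(q_{r,w}(\partial)\delta_0\big)(t-Cu). \tag{6}$$

In particular $L(\partial_t)\Phi_0\sim0$. Group its terms by frame. Since the frame of $\phi_1$ occurs once, Lemma 3 gives

$$L(\partial_t)\phi_1\sim0. \tag{7}$$

*Combining the cones.* Because $v_r$ has compact support, $\hat v_r(s)=\int v_r(t)e^{-st}\,dt$ is entire. By (5),
$$L(s)\hat v_r(s)=\sum_wq_{r,w}(s)e^{-ws}.$$
Choose a polynomial $E_w$ that agrees with $e^{-ws}$ at the zeros of $L$, counted with multiplicity. It is coprime to $L$, since exponentials have no zeros. The rational function $P_r=\sum_wE_wq_{r,w}/L$ is entire, so it is a polynomial. On the tube, define
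$$\Psi=\sum_wE_w(\partial_t)\Phi_w-\sum_{C,r}h_{C,r}(u)\,\big(P_r(\partial)\delta_0\big)(t-Cu).$$

By (6), $L(\partial_t)\Psi=0$. Testing $\Psi$ against a function of $u$ gives a compactly supported solution of a nonzero constant-coefficient differential equation in $t$. Such a solution is zero, so $\Psi=0$. Therefore
$$\sum_{k\in I}E_{t_k}(\partial_t)\tilde\phi_k\sim0.$$
Lemma 3 now gives $E_0(\partial_t)\phi_1\sim0$. Together with (7) and Bézout's identity, this yields $\phi_1\sim0$. Since $\phi_1$ is integrable, it vanishes almost everywhere near the origin. But the origin lies in its support, a contradiction. ∎

### B.4 Proof of Theorem 1

Let $(Y'_s)$ be a hierarchy of the second grouping. We show by induction on $s$ that $Y'_s$ is spanned by lines of the frame of each $f_k$. This is clear for $s=0$.

Assume it for $Y=Y'_{s-1}$. Split both groupings along $Y$:

$$\sum_k\phi_k(u)h_k(y-C_ku)=\sum_l\phi'_l(u)h'_l(y-C'_lu). \tag{8}$$

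The hierarchy of the first grouping induces a common flag for the $\phi_k$, and another for the $h_k$. Let $b$ span $Y'_s/Y$. The frame of each $\phi'_l$ contains $\mathbb Rb$. Call $k$ *bad* if the frame of $\phi_k$ does not. The induction step amounts to showing that no $k$ is bad.

Suppose some are. Choose $\theta$ admissible for the bad $\phi_k$, and let $k_0$ be a bad index whose support attains the smallest value of $\theta$ among them. Lemma 1, applied to (8) with $C=C_{k_0}$, gives

$$\sum_{k:C_k=C}\phi_k(u)h_k(y)=\sum_{l:C'_l=C}\phi'_l(u)h'_l(y). \tag{9}$$

Let $J$ be the set of $k$ such that $C_k=C$ and $\phi_k$ has the frame of $\phi_{k_0}$. The first grouping has no ties, so the $h_k$ with $k\in J$ have distinct frames. They are linearly independent by Lemma 2. Hence there is a linear functional on the span of all the $h_k$ and $h'_l$ that equals $1$ at $h_{k_0}$ and $0$ at the other $h_k$ with $k\in J$.

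Apply this functional to (9), discard the zero terms, and move the terms that are not bad to the right. The left side is now a sum of bad products. It contains $\phi_{k_0}$, which still attains the minimum of $\theta$ and is the only term with its frame. Every frame on the right contains $\mathbb Rb$. This contradicts Lemma 5 and completes the induction.

All frames in both groupings are therefore adapted to $(Y'_s)$. By Lemma 2, the $f'_l$ with the frame of $f_k$ sum to $f_k$, and the $f'_l$ with any other given frame sum to zero. There are none of the latter, since products in a grouping are nonnegative and nonzero. ∎

### B.5 Proof of Corollary 1

Theorem 1 gives $K'\ge K$, with equality only if the groupings coincide up to relabelling. It also shows that all the original frames are adapted to every hierarchy of $p$.

Work in the coordinates $z$. Column $i$ of $(I-A_k)^{-1}$ has its first nonzero entry, equal to $1$, in position $i$. If $i<d$, its next entry is $(A_k)_{i+1,i}$. Under the stated condition, the only line common to all frames is therefore the last coordinate axis. This determines $Y_1$. Passing to the quotient deletes the last row and column of each $A_k$, and repeating the argument determines the flag. ∎

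## C Additional Proofs

### C.1 Proof of Theorem 2

Let $p=\sum_kf_k$ be the given grouping, and let $p=\sum_lf'_l$ have hierarchy $(Y'_s)$. Choose coordinates with $Y'_s=\{z_1=\dots=z_{d-s}=0\}$, and order vectors lexicographically. By nonnegativity, the support of $p$ is the union of the supports in either grouping. Let $w$ be its least point.

If the support of a family contains $w$, it has the form $w+\sum_jT_ja_j$. Here the frame vectors $a_j$ are lexicographically positive and $0\in T_j\subset[0,\infty)$. The point $0$ is not isolated in $T_j$, because the sources have densities.

Take such a family $f'_l$, and order its vectors $a'_i$ so that the first nonzero coordinate of $a'_i$ is the $i$-th. Using them as a basis changes neither the flag nor the order. Choose positive $t_d\gg t_{d-1}\gg\dots\gg t_1$ in its sets $T_i$, and put $v=\sum_it_ia'_i$. We can arrange two things:

- $v$ is so small that $w+v$ lies only in supports that contain $w$;
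- each dual form $m$ of the first grouping has at $v$ the sign of its last nonzero coordinate $m(a'_i)$.

The point $w+v$ lies in the support of some $f_k$. Let $a_j$ be its positive frame vectors and $m_j$ the dual forms, so that $m_j(v)\ge0$. Let $\sigma(j)$ be the position of the first nonzero coordinate of $a_j$, and $\lambda(j)$ that of the last nonzero coordinate of $m_j$. Both coordinates are positive. Since $m_j(a_j)=1$, we have $\sigma(j)\le\lambda(j)$.

Choose $j$ maximizing $\lambda(j)-\sigma(j)$, and consider entry $(\sigma(j),\lambda(j))$ of the identity $I=\sum_ia_im_i^\top$. Term $i$ contributes only if $\sigma(i)\le\sigma(j)$ and $\lambda(i)\ge\lambda(j)$. By maximality both are then equalities, and the contribution is positive. The entry is thus positive, so it lies on the diagonal. Hence $\sigma=\lambda$.

Every diagonal entry of $I$ is nonzero, so $\sigma$ is onto and hence a bijection. The $s$ vectors $a_j$ with $\sigma(j)>d-s$ therefore span $Y'_s$, and the frame of $f_k$ is adapted to $(Y'_s)$.

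Finally, each frame is adapted to exactly $d!$ flags, and the $K_0$ frames have at least one flag in common. ∎

### C.2 Proof of Theorem 3

**(a)** Put $m=K_0+1$ and $c=\cos(\pi/2m)$. For $0\le j<m$, let
$$\ell_j(x)=x_1\cos(j\pi/m)+x_2\sin(j\pi/m).$$
The set $\Pi=\{x:|\ell_j(x)|\le c\text{ for all }j\}$ is a regular $2m$-gon. Its vertices are the points of the unit circle whose angle $\varphi$ satisfies $\cos m\varphi=0$.

Let $T_m$ be the Chebyshev polynomial, and put
$$q(t)=\frac{T_m(t)}{c^2-t^2},\qquad P_j=(-1)^jq(\ell_j).$$
The function $q$ is a polynomial of degree $m-2$ with the parity of $m$. Hence $q(r\cos\varphi)$ involves only harmonics $e^{in\varphi}$ with $|n|\le m-2$ and $n\equiv m\pmod 2$. For these $n$, the number $-e^{-in\pi/m}$ is an $m$-th root of unity other than $1$. Summing the geometric series gives $\sum_jP_j=0$.

Let $p$ be proportional to $\sum_j|P_j|$ on $\Pi$ and zero elsewhere. Let $\sigma_j$ be the sign of $(-1)^jT_m(\ell_j)$, which is the sign of $P_j$ inside $\Pi$. Since the $P_j$ sum to zero, for each $i$ we have

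$$\sum_j|P_j|=2\sum_{j\ne i}|q(\ell_j)|\,\mathbf 1\{\sigma_i\sigma_j=-1\}\quad\text{a.e. on }\Pi. \tag{10}$$

On the unit circle, $(-1)^jT_m(\ell_j)=\cos m\varphi$ for every $j$. So each zero line of $T_m(\ell_j)$ meets the unit disc in a chord between vertices of $\Pi$. On each cap between $\Pi$ and the circle, the signs $\sigma_j$ are therefore constant and equal.

The set $\{\sigma_i\sigma_j=-1\}$ is a union of open cells of the finite grid formed by the zero lines of $T_m(\ell_i)$ and $T_m(\ell_j)$. These cells meet no cap, so none crosses the boundary of $\Pi$. Those inside $\Pi$ are parallelograms, and on each of them $|q(\ell_j)|$ is a product in $(\ell_i,\ell_j)$.

Thus (10) gives an exact grouping with root $\ell_i$ and at most $m-1$ frames. The density has at least $m$ hierarchies. By Theorem 2, it has exactly $m$, and each of these groupings has exactly $m-1=K_0$ frames.

**(b)** Let $\rho_r$ be the $\mathrm{Beta}(r+2,1)$ density, and take
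$$p(z)\propto\sum_{i<j}\eta(z_i,z_j)\prod_{r\ne i,j}\rho_r(z_r).$$
Given an ordering, split each $\eta(z_i,z_j)$ by the line of (2) whose root is the earlier variable. This gives $4\binom d2$ families, each with either no edge or one edge of weight $1$ that respects the ordering.

Up to sign, the sources of a family have the laws $\mathrm{Beta}(1,1)$, $\mathrm{Beta}(2,1)$ and the $\rho_r$. These are non-Gaussian and remain different after standardization. The rows of $I-A_k$ for factor $j$ are $e_j$ and the vectors $e_j-e_i$ for all earlier $i$, which gives the stated dimension. Each consecutive weight takes both values $0$ and $1$. The column argument in Appendix B.5 then shows that only one flag has all these frames adapted to it. ∎

### C.3 Proof of Corollary 2

From any subsequence, extract a further one with a constant number of families, on which the shares, the $M_l$ and the $U_l$ converge, and the source densities converge weak-* in $L^\infty[-\Lambda,\Lambda]$. The limits of the $M_l$ are invertible, and those of the $U_l$ are diagonal sign matrices.

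For each $l$, the fitted subspace $Y_s$ is the kernel of the first $d-s$ rows of $U_lM_l$. The fitted flags therefore converge to a flag to which all limiting frames are adapted. After families with limiting share zero are discarded, the limit is an exact grouping of $p$. By Theorem 1, its hierarchy is $\mathcal Y$. Since the subsequence was arbitrary, the whole sequence of flags converges to $\mathcal Y$. ∎
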